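# ON THE DRIFT NEEDED FOR DESTINATION OPTIMALITY IN FERMAT–WEBER PROBLEMS WITH SMOOTH SKEWED NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A skewed norm arises by subtracting a linear function, the drift, from a norm. In a Fermat–Weber problem each destination becomes optimal under a suitable drift. We ask how strong a drift must be allowed so that, whatever the destinations and their weights, at least one of them can be made optimal. For the Euclidean norm this critical drift is determined in every dimension $n\ge2$: it is $2/\pi$ in the plane and $2/3$ in space. We then prove that in dimensions two and three every smooth norm which is not ellipsoidal has a strictly larger critical drift. The planar case rests on a sharp inequality between areas of zonoids.

**Keywords:** Continuous location problems, skewed norms, destination optimality, spatial depth, mixed areas.

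## 1. Introduction

Plastria [10] introduced the skewed norms $N(x)-\langle p,x\rangle$ as a common model for travel on a slope, in a wind or in a current. For smooth $N$ he gave the exact condition under which a destination solves the corresponding Fermat–Weber problem, and used it to extend the dominance theorem of Witzgall [15]. Dominance under asymmetric distances was pursued further by Plastria [11] and by Comăneci and Plastria [3]. In all this work the distance is given, and a conclusion that holds for all positions of the destinations requires a large concentration of weight. Without such a concentration, optimality of a destination tends to be rare (see Drezner and Simchi-Levi [4]).

Here we keep the destinations and weights fixed and let the vector $p$ vary. We call $p$ the *drift* and its dual norm its *strength*. Each destination is optimal for some drift of strength less than 1. How much strength is needed, in the worst case, to make *some* destination optimal? This number depends only on $N$, and we call it the *critical drift* $\rho(N)$. It also measures dominance: without drift, it is the least fraction of the total weight which, when added to a well chosen destination, always makes that destination optimal.

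We determine $\rho$ for the Euclidean norm in all dimensions $n\ge 2$. Our main result is that for every smooth norm

$$\rho(N)\ge 2/\pi\ \text{ in }\mathbb R^2,\qquad \rho(N)\ge 2/3\ \text{ in }\mathbb R^3,$$

with equality exactly for the ellipsoidal norms. Whether these norms also minimise $\rho$ when $n\ge4$ is left open.

The closest earlier results known to us belong to statistics and to metric geometry. Fermat–Weber points for skewed Euclidean norms are the geometric quantiles of Chaudhuri [2]. The strength needed for a given destination is one minus its depth in the sense of Vardi and Zhang [14], and is at most the length of its spatial rank (see Oja [9]). The familiar bound $1/2$ on the mean square of the spatial ranks thus gives $\rho(l_2)\le1/\sqrt2$. We obtain the exact value by a short reduction to a theorem of Björck [1] on maximal mean distances, a subject also studied by Wolf [16]. The lower bounds for other norms take most of the paper, since no rotational symmetry is then available to suggest a bad instance. They also yield a characterisation of ellipsoids by mean distances.

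Section 2 collects the tools. Section 3 treats the Euclidean norm, and section 4 gives a construction of instances for any smooth norm. It is applied to the plane in section 5 and to space in section 6.

## 2. Convex geometrical preliminaries

Throughout, $n\ge2$ and $N$ is a *smooth* norm on $\mathbb R^n$, i.e. differentiable away from the origin. Its unit ball is $B$, and its dual norm $N^d$ has unit ball $B^0$, which is strictly convex. The gradient $\nabla N$ is continuous, odd and constant on open rays, and for $x\neq0$

$$N^d(\nabla N(x))=1,\qquad \langle\nabla N(x),x\rangle=N(x),\qquad \langle\nabla N(x),y\rangle\le N(y).\tag{1}$$

The Euclidean norm is written $l_2$ or $\|\cdot\|$. Its unit sphere is $S$, with uniform probability measure $\sigma$. A norm $\|Tx\|$ with $T$ regular is called *ellipsoidal*. We write $t_+=\max\{t,0\}$.

For a random vector $X$, we denote by $X'$ an independent copy. The *maximal mean distance* of $N$ is

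$$M(N)=\sup\{\mathbb E\,N(X-X')\mid X\text{ takes its values in }B\}.$$

By Björck's theorem [1], $M(l_2)$ is attained when $X$ has distribution $\sigma$. Hence $M(l_2)=2c_n$, where

$$c_n=\frac12\int_S\|u-u'\|\,d\sigma(u')=\frac{2^{n-2}\,\Gamma(n/2)^2}{\sqrt\pi\,\Gamma(n-\frac12)}\qquad(u\in S).\tag{2}$$

In particular $c_2=2/\pi$ and $c_3=2/3$.

For compact convex sets in the plane, $|K|$ denotes the area, $h_K$ the support function and $V(K,L)$ the mixed area. We use the following facts, all found in Schneider [13].

- $V$ is symmetric, continuous and monotone, and $V(K,K)=|K|$. Moreover $V(K,L)$ is the integral of $h_K$ against a positive measure depending only on $L$.
- If a Lipschitz curve $c$ runs once anticlockwise round the boundary of $L$, then
$$V(K,L)=\frac12\int\max_{y\in K}\det(y,c'(t))\,dt.\tag{3}$$
- Minkowski's inequality: $V(K,L)^2\ge|K|\,|L|$. For sets of positive area, equality holds iff they are homothetic.

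We also need Straszewicz's theorem [13] that a convex body in $\mathbb R^n$ is the closed convex hull of its exposed points. Finally, the KKM lemma [7] states that closed subsets $C_1,\dots,C_k$ of the standard simplex in $\mathbb R^k$ have a common point, provided each point $w$ of the simplex lies in some $C_i$ with $w_i>0$.

## 3. The critical drift

An *instance* is a finite set $A\subset\mathbb R^n$ of destinations with weights $w_a>0$ summing to 1. For a drift $p$ with $N^d(p)<1$ we consider the problem

$$\min_{x\in\mathbb R^n}\ \sum_{a\in A}w_a\big(N(x-a)-\langle p,x-a\rangle\big).\tag{4}$$

For $b\in A$ put

$$R_b=\sum_{a\in A\setminus\{b\}}w_a\nabla N(b-a).$$

Theorem 7 of Plastria [10] says that $b$ solves (4) iff $N^d(R_b-p)\le w_b$, and that $b$ is the only solution if this inequality is strict.

Thus the drifts making $b$ optimal are those in $R_b+w_bB^0$. These sets lie in $B^0$, since $N^d(R_b)\le1-w_b$, and their interiors are disjoint. So some destination is optimal for a share of exactly $\sum_a w_a^n$ of the volume of $B^0$, wherever the destinations lie. Our question is how far from the origin all these drifts can be.

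The least strength of a drift making $b$ optimal is

$$r_b=(N^d(R_b)-w_b)_+ .$$

By the same criterion, $r_b$ is also the least weight that must be added to $w_b$ to make $b$ optimal when $p=0$. We define the *critical drift* by

$$\rho(N)=\sup_{(A,w)}\ \min_{b\in A}r_b .$$

It is unchanged when $N$ is composed with a regular linear transformation.

**LEMMA 1**

For any instance, $\sum_{b}w_bN^d(R_b)\le M(N)/2$. Hence $r_b<M(N)/2$ for some $b$, and $\rho(N)\le M(N)/2$.

*Proof*

Choose $u_b\in B$ with $\langle R_b,u_b\rangle=N^d(R_b)$. Since $\nabla N$ is odd, (1) gives

$$\sum_b w_b\langle R_b,u_b\rangle=\frac12\sum_{a\ne b}w_aw_b\langle\nabla N(b-a),u_b-u_a\rangle\le\frac12\sum_{a,b}w_aw_bN(u_b-u_a)\le\frac{M(N)}2 .\qquad\square$$

**THEOREM 2**

Let $N$ be an ellipsoidal norm on $\mathbb R^n$, $n\ge2$. In every instance some destination is optimal for a drift of strength less than $c_n$. No smaller constant has this property, i.e. $\rho(N)=c_n$.

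*Proof*

We may take $N=l_2$. The first claim follows from lemma 1 and Björck's theorem. If $A\subset S$, then

$$\|R_b\|\ge\langle R_b,b\rangle=\frac12\sum_a w_a\|b-a\|.$$

Let such instances, viewed as measures, converge weakly to $\sigma$. The largest weight tends to 0. By (2) and equicontinuity, the right-hand side tends to $c_n$ uniformly in $b$. □

**EXAMPLE 1**

The asymmetric Euclidean distance of Drezner and Wesolowsky [5] has a direction $\alpha$ and a parameter $m\ge1$, the ratio of the costs of travel against and along that direction. As shown in [10], it is a multiple of a skewed Euclidean norm with drift of strength $(m-1)/(m+1)$. So every planar instance has its optimum at a destination for some $\alpha$ and some

$$m<\frac{\pi+2}{\pi-2}\approx4.504 .$$

Regular $k$-gons with equal weights have $r_b=(\cot\frac{\pi}{2k}-1)/k$ at each vertex, and show that this bound cannot be lowered.

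**EXAMPLE 2**

Other norms may need much more. Take $N=l_q$ with $1<q<\infty$. Near each $e\in\{-1,1\}^n$ place $k$ destinations on the line through $e$ with direction $(e_1,-e_2,0,\dots,0)$, all weights being equal. If $b$ lies near $e$, its own group contributes nothing to $\langle R_b,e\rangle$. As the groups shrink, the contribution of the group near $e'\ne e$ tends to $2^{-n}N(e-e')/2\ge2^{-n}$. Letting $k\to\infty$ we find $\rho(l_q)\ge n^{-1/q}(1-2^{-n})$. In the plane this bound tends to $3/4$ as $q\to\infty$.

## 4. Balanced instances

To bound $\rho(N)$ from below we need instances in which all the $r_b$ are large at once. We will prescribe the product of each destination with its weight, and let a fixed point argument choose the weights. It then suffices to estimate an average.

For vectors $x_1,\dots,x_k$ and weights $w_1,\dots,w_k$ put

$$F(w)=\sum_{i<j}N(w_jx_i-w_ix_j).$$

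**LEMMA 3**

Let $\{x_1,\dots,x_k\}$ be a set of nonzero vectors, symmetric around the origin, none being a positive multiple of another. Then there are positive weights $w_i$, summing to 1 and equal for opposite vectors, such that

$$\rho(N)\sum_iN(x_i)\ \ge\ F(w)-\max_iN(x_i).\tag{5}$$

*Proof*

On the standard simplex define

$$g_i(w)=\frac1{N(x_i)}\sum_{j\ne i}w_j\langle\nabla N(w_jx_i-w_ix_j),x_i\rangle-w_i ,$$

where terms with $w_j=0$ are taken to be 0. If $w_j>0$ then $w_jx_i-w_ix_j\neq0$, and the $j$th term of the sum is at most $w_jN(x_i)$ in absolute value. Hence $g_i$ is continuous. Moreover $g_i(w)=1$ if $w_i=0$, while $g_i(w)\le1-2w_i<1$ otherwise.

The sets $C_i=\{w\mid g_i(w)=\min_jg_j(w)\}$ therefore satisfy the hypothesis of the KKM lemma. At a common point $w$ all the $g_i$ have the same value $g<1$, so all $w_i$ are positive.

Consider the distinct destinations $a_i=x_i/w_i$ with weights $w_i$. Since $a_i-a_j$ is a positive multiple of $w_jx_i-w_ix_j$,

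$$r_{a_i}\ge\langle R_{a_i},x_i\rangle/N(x_i)-w_i=g\quad\text{for all }i.$$

Thus $\rho(N)\ge g$. Collecting the terms $(i,j)$ and $(j,i)$ and using (1), we also have

$$g\sum_iN(x_i)=\sum_ig_i(w)N(x_i)=F(w)-\sum_iw_iN(x_i),$$

which yields (5). Finally, $F$ is convex, and is unchanged when the weights of all pairs of opposite vectors are exchanged. Averaging the weights within these pairs therefore preserves (5). □

## 5. The critical drift in the plane

The *zonoid* $Z(X)$ of a random vector $X$ is the convex set with support function $\mathbb E|\langle u,X\rangle|$. We will compare the areas of $Z(X)$ and $Z(X-X')$. The comparison reduces to the following property of the sine function.

**LEMMA 4**

Let $v$ be concave and nondecreasing on $[0,\pi/2]$, with $v(0)=0$ and $\kappa=\int_0^{\pi/2}v\le1$. Suppose that for all $s\in[0,\pi/2]$

$$v(s)^2+v(\pi/2-s)^2\ge1,\tag{6}$$

$$\kappa\,v(s)\ge s-4\int_0^{s/2}v(r)^2dr.\tag{7}$$

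Then $v=\sin$, and so $\kappa=1$.

*Proof*

By (6), $v(\pi/4)\ge1/\sqrt2$ and $v(\pi/2)\ge1$. Concavity gives $v(s)\ge0.9s$ on $[0,\pi/4]$. For $r\le\pi/8$, the trapezoidal rule with nodes $0,r,\pi/4,\pi/2$ gives

$$1\ge\kappa\ge\frac\pi8\big(v(r)+1+\sqrt2\big)-\frac r{2\sqrt2}.$$

Thus $v(r)\le0.133+0.901r$, and in particular

$$v(r)\le\tfrac12,\qquad v(r)+\sin r\le2r+\tfrac17\qquad(0\le r\le\pi/8).\tag{8}$$

Put $e(r)=(v(r)^2-\sin^2r)_+$. Since $\sin s=s-4\int_0^{s/2}\sin^2r\,dr$ and $\kappa\le1$, (7) implies

$$\sin s-v(s)\le4\int_0^{s/2}e(r)\,dr.\tag{9}$$

Let $\Psi(y)=y+\sqrt{1-y^2}$ for $0\le y\le1/\sqrt2$, and $\Psi(y)=2y$ for larger $y$. This function is strictly increasing, and for $y,y'\in[0,1/\sqrt2]$

$$\Psi(y)-\Psi(y')=(y-y')\left(1-\frac{y+y'}{\sqrt{1-y^2}+\sqrt{1-y'^2}}\right).\tag{10}$$

By (6) and monotonicity, $v(s)+v(\pi/2-s)\ge\Psi(v(s))$ for $s\le\pi/4$. Also $\int_0^{\pi/4}\Psi(\sin s)\,ds=1$. Hence $d(s)=\Psi(v(s))-\Psi(\sin s)$ satisfies

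$$\int_0^{\pi/4}d(s)\,ds\le\kappa-1\le0.\tag{11}$$

We estimate the positive and negative parts of $d$ separately. For $r\le\pi/8$, (8) and (10) give

$$d(r)_+\ge e(r)\left(\frac1{2r+1/7}-\frac1{\sqrt3}\right).$$

If $s\le\pi/4$ and $v(s)<\sin s$, the last factor in (10), taken at these two values, is at most $1-0.9s$. By (9) and a change in the order of integration,

$$\int_0^{\pi/4}(-d(s))_+\,ds\le\int_0^{\pi/8}e(r)\int_{2r}^{\pi/4}4(1-0.9s)\,ds\,dr\le\frac23\int_0^{\pi/8}e(r)(\pi-8r)\,dr,$$

because the inner integral equals $(\pi-8r)(1-0.9(\pi/8+r))$. Writing $y=2r+1/7$, we obtain from (11)

$$0\ge\int_0^{\pi/8}e(r)\left(\frac1y+\frac{8y}3-\frac8{21}-\frac1{\sqrt3}-\frac{2\pi}3\right)dr.$$

The first two terms in the bracket add up to at least $2\sqrt{8/3}>3.2$, and the three subtracted constants to less than $3.1$. So $e=0$ almost everywhere on $[0,\pi/8]$.

Now (9) gives $v\ge\sin$ on $[0,\pi/4]$, and (11) forces equality almost everywhere there. Then (6) gives $v\ge\sin$ almost everywhere on $[\pi/4,\pi/2]$, and $\kappa\le1$ forces equality again. Being concave and nondecreasing with $v(0)=0$, $v$ equals $\sin$ everywhere. □

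Call a planar random vector $X$ *admissible* if it has the same distribution as $-X$ and takes finitely many values, all nonzero and not all on one line.

**THEOREM 5**

(a) For every admissible $X$,
$$|Z(X-X')|\ge\frac{16}{\pi^2}\,|Z(X)|.$$

(b) Let $X_k$ be admissible, with $|Z(X_k-X_k')|/|Z(X_k)|\to16/\pi^2$. If $Z(X_k)$ converges to a set of positive area, this set is an ellipse.

*Proof*

(a) Arrange the values of $X$ by increasing polar angle. This gives a step function $x:\mathbb R\to\mathbb R^2$ such that $x(t)$ is distributed as $X$ for $t$ uniform on $[0,2\pi]$, and

$$x(t+\pi)=-x(t),\qquad\det(x(t),x(t'))\ge0\quad\text{for }t\le t'\le t+\pi.\tag{12}$$

The curve $z(t)=\frac12\int_{t-\pi}^tx$ satisfies $z'=x$ and $z(t+\pi)=-z(t)$. It runs once anticlockwise round a symmetric convex polygon $P$. As $h_P(u)=\frac14\int_0^{2\pi}|\langle u,x\rangle|$, we have $P=\frac\pi2Z(X)$. We rescale $X$ so that $|P|=1$.

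For $0\le s\le\pi/2$ define

$$L_s=\left\{\frac12\int_0^{2\pi}\chi(t)x(t)\,dt\ \middle|\ 0\le\chi\le1,\ \int_0^{2\pi}\chi=2s\right\}.$$

These sets are compact, convex and symmetric around the origin. Let $\xi$ be the decreasing rearrangement of $\langle u,x(\cdot)\rangle$ on $[0,2\pi]$, so that $\xi(2\pi-t)=-\xi(t)$ almost everywhere. Then $h_{L_s}(u)=\frac12\int_0^{2s}\xi$. This is concave and nondecreasing in $s$, and $L_0=\{0\}$, $L_{\pi/2}=P$.

Define $K$ by $h_K=\int_0^{\pi/2}h_{L_s}\,ds$. We have $h_K(u)=\frac14\int_0^\pi(\pi-t)\xi(t)\,dt$, whereas

$$\mathbb E|\langle u,X-X'\rangle|=\frac1{4\pi^2}\int_0^{2\pi}\!\!\int_0^{2\pi}|\xi(t)-\xi(t')|\,dt\,dt'=\frac2{\pi^2}\int_0^\pi(\pi-t)\xi(t)\,dt.$$

So $Z(X-X')=\frac8{\pi^2}K$, and we must show that $\kappa=|K|^{1/2}\ge1$.

Put $v(s)=V(L_s,K)/\kappa$. This function is concave and nondecreasing, with $v(0)=0$ and $\int_0^{\pi/2}v=\kappa$. We check (6) and (7) with the help of

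$$\gamma(r)=\frac12\int_0^{2\pi}\det(z(t),x(t+r))\,dt .$$

We have $\gamma(0)=|P|=1$. Integration by parts shows that $\gamma$ is even, and hence $\gamma(\pi-r)=-\gamma(r)$.

For $0<s\le\pi/2$ consider the closed curve

$$y_s(t)=\frac12\big(z(t+s)-z(t-s)\big)=\frac12\int_{t-s}^{t+s}x\ \in L_s .$$

None of these curves meets the origin, and $y_{\pi/2}(t)=z(t+\pi/2)$. So each of them winds once around the origin. By (12), $\det(y_s,y_s')\ge0$. The segments $[0,y_s(t)]$ thus sweep out a subset of $L_s$ of area $\frac12\int_0^{2\pi}\det(y_s,y_s')=\frac12(1-\gamma(2s))$. Together with Minkowski's inequality this gives

$$v(s)^2\ge|L_s|\ge\tfrac12(1-\gamma(2s)),\tag{13}$$

which also holds for $s=0$. It follows that

$$|L_s|+|L_{\pi/2-s}|\ge1,\tag{14}$$

and (6) holds.

Next, the closed curve $c(t)=\int_0^{\pi/2}y_s(t)\,ds$ lies in $K$, and

$$c'(t)=\tfrac12\big(z(t+\pi/2)+z(t-\pi/2)\big)-z(t)=-z(t).$$

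Its tangent turns monotonically through one anticlockwise revolution, so it bounds a convex subset of $K$. By monotonicity of $V$, (3) and (13),

$$\begin{aligned}\kappa v(s)&\ge\frac12\int_0^{2\pi}\max_{y\in L_s}\det(z(t),y)\,dt\ \ge\ \frac12\int_0^{2\pi}\det(z(t),y_s(t))\,dt\\&=\int_0^s\gamma(r)\,dr\ \ge\ s-4\int_0^{s/2}v(r)^2dr .\end{aligned}\tag{15}$$

This is (7). By lemma 4, $\kappa<1$ is impossible.

(b) Index the above objects by $k$. Then $\kappa_k\to1$, and $P_k$ converges to a set $P$ of area 1, which we must show to be an ellipse. The sets $L_{k,s}$, $K_k$ and the functions $v_k$ are uniformly bounded. Both $v_k$ and the polar angle of $z_k$ are monotone. By the selection theorems of Blaschke and Helly we may therefore assume that $K_k\to K$ with $|K|=1$, and that $v_k\to v$ and $z_k\to z$ pointwise. The curve $z$ lies on the boundary of $P$, has nondecreasing polar angle, and satisfies $z(t+\pi)=-z(t)$. Lemma 4 gives $v=\sin$.

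Fix $s\in(0,\pi/2]$ and let $L$ be a limit point of the sets $L_{k,s}$. Then $V(L,K)=\sin s$, while (13) and (14) give $|L|\ge1-\cos^2s$. So equality holds in Minkowski's inequality. Both sets being symmetric around the origin, $L=(\sin s)K$. The case $s=\pi/2$ shows that $K=P$. Hence $L_{k,s}\to(\sin s)P$.

Define $y_s(t)=\frac12(z(t+s)-z(t-s))$ for the limit curve. Then $y_s(t)\in(\sin s)P$ for all $s$ and $t$, so $z$ is Lipschitz. Both ends of (15) tend to $\sin s$. It follows that for almost all $t$, and by continuity for all $t$,

$$\det(z(t),y_s(t))=\sin s\,\max_{y\in P}\det(z(t),y)>0.$$

In particular $z$ is constant on no interval, so its polar angle increases strictly. The boundary of $P$ contains segments in at most countably many directions. Hence the maximum above is attained at a single point for all but countably many $t$. We conclude, again by continuity, that $y_s=(\sin s)\,y_{\pi/2}$.

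The Fourier coefficients $\hat z_j$ of $z$ therefore satisfy

$$\hat z_j\big(\sin js-\sin s\,\sin(j\pi/2)\big)=0\quad\text{for all }s\in(0,\pi/2].$$

So $\hat z_j=0$ for $|j|\ge2$, and $z$ describes an ellipse. □

The constant in (a) is best possible, as is seen by approximating the uniform distribution on a circle. In terms of independent copies of $X$, the inequality reads

$$\mathbb E|\det(X_1-X_2,X_3-X_4)|\ge\frac{16}{\pi^2}\,\mathbb E|\det(X_1,X_2)|.$$

Up to scale, the sets $L_s$ are slices of the lift zonoid of Koshevoy and Mosler [8]. Saroglou [12], in his work on second projection bodies, bounds the quantity corresponding to $|K|$ from below by the areas of the slices, for any symmetric convex body in $\mathbb R^3$. There the double cone is extremal. Inequalities (14) and (15) express the additional structure of zonoids that gives the sharp constant here.

**THEOREM 6**

For every smooth norm $N$ on $\mathbb R^2$ we have $\rho(N)\ge2/\pi$, with equality iff $N$ is ellipsoidal.

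*Proof*

Let $I$ be $B^0$ turned through a right angle, so that $\max_{y\in I}\det(y,x)=N(x)$. By (3), $V(I,L)$ is half the perimeter of $L$ measured by $N$. In particular $V(I,Z(Y))=2\,\mathbb E\,N(Y)$ for any $Y$ with finitely many values.

Let $Q$ be a polygon inscribed in $I$ and symmetric around the origin, with edge vectors $x_i$. Then $\sum_iN(x_i)=2V(I,Q)\le2|I|$. Take the weights given by lemma 3, and let $X$ equal $x_i/w_i$ with probability $w_i$. This $X$ is admissible, and

$$Z(X)=\sum_i[-x_i,x_i]=4Q,\qquad\mathbb E\,N(X-X')=2F(w).$$

With $\lambda=(|Z(X-X')|/|Z(X)|)^{1/2}$, Minkowski's inequality gives

$$4F(w)=V(I,Z(X-X'))\ge4\lambda\,(|I|\,|Q|)^{1/2}.$$

Hence, by (5),

$$2|I|\,\rho(N)\ge\lambda\,(|I|\,|Q|)^{1/2}-\max_iN(x_i).$$

Since $I$ is strictly convex, there are such polygons $Q_k\to I$ whose longest edge tends to 0. Thus $2\rho(N)\ge\limsup\lambda_k$, while $\lambda_k\ge4/\pi$ by theorem 5(a). This proves the inequality.

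If $\rho(N)=2/\pi$, then $\lambda_k\to4/\pi$, and $I$ is an ellipse by theorem 5(b). The converse is theorem 2. □

## 6. The critical drift in space

In this section $n=3$. Mixed areas are now replaced by an identity special to this dimension. It holds once $B^0$ is in the minimal mean width position of Giannopoulos and Milman [6], whose variational argument opens the next proof. For distinct $u,u'\in S$ put

$$k(u,u')=\langle\nabla N(u-u'),u\rangle,\qquad m=\int_SN\,d\sigma .$$

**LEMMA 7**

After composing $N$ with a suitable regular linear transformation, we have for every $u\in S$

$$\int_Sk(u,u')\,d\sigma(u')=\int_Sk(u',u)\,d\sigma(u')=\frac{2m}3.\tag{16}$$

*Proof*

The function $T\mapsto\int N(Tv)\,d\sigma(v)$ is a norm on matrices, so it attains a minimum subject to $\det T=1$. We may assume this happens at the identity. Then $\int\langle\nabla N(v),Hv\rangle\,d\sigma(v)=0$ for every $H$ of trace 0. So the matrix $\int\nabla N(v)\,v^{\mathsf T}d\sigma(v)$ is a multiple of the identity. Its trace is $m$, whence

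$$\int\langle\nabla N(v),u\rangle\langle u,v\rangle\,d\sigma(v)=m/3 .$$

For a standard Gaussian vector $Y$ in $\mathbb R^3$, integration by parts gives

$$\mathbb E\big[N(Y)\langle u,Y\rangle^2\big]=\mathbb E\,N(Y)+\mathbb E\big[\langle\nabla N(Y),u\rangle\langle u,Y\rangle\big].$$

Since $\mathbb E\|Y\|^3=4\,\mathbb E\|Y\|$, it follows that $\int N(v)\langle u,v\rangle^2d\sigma(v)=m/3$.

Fix $u$, let $u'$ have distribution $\sigma$, and put $v=(u-u')/\|u-u'\|$. Then $u-u'=2\langle u,v\rangle v$. By Archimedes' theorem $\langle u,u'\rangle=1-2\langle u,v\rangle^2$ is uniform on $[-1,1]$, so $v$ has density $4\langle u,v\rangle_+$ with respect to $\sigma$. The two integrals above now give

$$\int k(u,u')\,d\sigma(u')=\frac{2m}3,\qquad\int N(u-u')\,d\sigma(u')=\frac{4m}3 .$$

The identity $k(u,u')+k(u',u)=N(u-u')$ completes the proof. □

From now on we assume (16). Below, $f$ is an even probability density with respect to $\sigma$, and $g$ is an even continuous function on $S$. Define

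$$\begin{aligned}F(f,g)&=\frac12\iint N\big(f(u')g(u)\,u-f(u)g(u')\,u'\big)\,d\sigma(u)\,d\sigma(u'),\\G(f,g)&=\iint k(u,u')\,g(u)f(u')\,d\sigma(u)\,d\sigma(u').\end{aligned}$$

The inequality $N(y)\ge\langle\nabla N(u-u'),y\rangle$ and (16) yield

$$F(f,g)\ge G(f,g),\qquad G(f,1)=\frac{2m}3,\qquad G(1,g)=\frac{2m}3\int g\,d\sigma.\tag{17}$$

**LEMMA 8**

If $f_j$ are even probability densities with $F(f_j,1)\to2m/3$, then the measures $f_j\sigma$ converge weakly to $\sigma$.

*Proof*

By compactness we may assume that they converge to an even probability measure $\mu$, and must show that $\mu=\sigma$. For $v\in S$ let $H_v$ be the reflection in $v^\perp$ and $\pi_v$ the orthogonal projection on $v^\perp$. Put $\Delta(v,y)=N(y)-\langle\nabla N(v),y\rangle\ge0$. The change of variable used in lemma 7, for which $u'=H_vu$, gives

$$F(f,1)-\frac{2m}3=2\iint\langle u,v\rangle_+\,\Delta\big(v,\ f(H_vu)\,u-f(u)\,H_vu\big)\,d\sigma(u)\,d\sigma(v).\tag{18}$$

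Let $v_0\in S$ be the direction of an exposed point of $B$. We first show that $\mu$ is invariant under $H_{v_0}$. By smoothness, $\Delta(v_0,y)$ vanishes only for nonnegative multiples $y$ of $v_0$. Given $\delta>0$, it is thus bounded away from 0 on the compact set $\{y\in S\mid\|\pi_{v_0}y\|\ge\delta/2\}$. By continuity and homogeneity there is a constant $C$ such that, on every small enough neighbourhood $U\subset S$ of $v_0$,

$$\|\pi_vy\|\le\delta\|y\|+C\Delta(v,y)\qquad(v\in U,\ y\in\mathbb R^3).$$

Apply this to $y=f(H_vu)u-f(u)H_vu$. Here $\pi_vy=(f(H_vu)-f(u))\pi_vu$ and $\|y\|\le f(u)+f(H_vu)$. Put $\varphi(u,v)=|\langle u,v\rangle|\,\|\pi_vu\|$, which is unchanged when $u$ is replaced by $H_vu$. Multiplying by $2\langle u,v\rangle_+$, integrating and using (18), we find

$$\int_U\int_S\varphi(u,v)\,|f(H_vu)-f(u)|\,d\sigma(u)\,d\sigma(v)\le2\delta\,\sigma(U)+C\Big(F(f,1)-\frac{2m}3\Big).\tag{19}$$

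For a continuous $\chi$ on $S$ with $|\chi|\le1$, consider the continuous function

$$J(v)=\int_S\varphi(u,v)\big(\chi(u)-\chi(H_vu)\big)\,d\mu(u).$$

With $f\sigma$ in place of $\mu$, its absolute value is at most the inner integral in (19). Taking $f=f_j$ and passing to the limit gives $\int_U|J|\,d\sigma\le2\delta\,\sigma(U)$. Shrinking $U$, and then $\delta$, we get $J(v_0)=0$.

So $\mu$ is invariant under $H_{v_0}$ on the set where $\varphi(\cdot,v_0)>0$. The rest of $S$ consists of the fixed points of $H_{v_0}$ and the two points $\pm v_0$, which have equal mass since $\mu$ is even. This proves the invariance.

Let $\Gamma$ be the closed group of orthogonal transformations preserving $\mu$. As $B$ is not a polytope, it has infinitely many exposed points, so $\Gamma$ is infinite. Its identity component is then either the full rotation group, or the group of rotations about some axis $e$. In the second case every element of $\Gamma$ maps $e$ to $\pm e$, so each exposed point of $B$ is parallel or orthogonal to $e$. By Straszewicz's theorem $B$ would be a double cone, which is not smooth. Hence $\mu$ is invariant under all rotations, and $\mu=\sigma$. □

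**THEOREM 9**

For every smooth norm $N$ on $\mathbb R^3$ we have $\rho(N)\ge2/3$, with equality iff $N$ is ellipsoidal.

*Proof*

We first show that for any positive, even and continuous $g$,

$$\rho(N)\int gN\,d\sigma\ \ge\ \inf_fF(f,g).\tag{20}$$

Divide $S$ into small cells $\Omega_i$ of positive measure, occurring in opposite pairs, and choose points $u_i\in\Omega_i$, also in opposite pairs. Apply lemma 3 to $x_i=\sigma(\Omega_i)g(u_i)u_i$, and let $f=w_i/\sigma(\Omega_i)$ on $\Omega_i$. Then $F(w)$ is exactly what $F(f,g)$ becomes when $g(u)u$ is replaced by $g(u_i)u_i$ on each $\Omega_i$. Since $f$ has integral 1,

$$|F(w)-F(f,g)|\le\max_i\sup_{u\in\Omega_i}N\big(g(u)u-g(u_i)u_i\big).$$

As the diameters of the cells tend to 0, (5) yields (20).

Taking $g=1$ in (20) and using (17) gives $\rho(N)\ge2/3$.

Suppose now that $\rho(N)=2/3$ but $N$ is not constant on $S$. The even function

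$$\eta=1-\frac{mN}{\int N^2d\sigma}$$

satisfies $\int\eta N\,d\sigma=0$ and, by the Cauchy–Schwarz inequality, $\int\eta\,d\sigma>0$. For small $\varepsilon>0$, (20) with $g=1+\varepsilon\eta$ provides a density $f_\varepsilon$ such that

$$F(f_\varepsilon,1+\varepsilon\eta)\le\frac{2m}3+\varepsilon^2 .$$

By (17) the left-hand side is at least $2m/3+\varepsilon G(f_\varepsilon,\eta)$, so $G(f_\varepsilon,\eta)\le\varepsilon$.

On the other hand,

$$\frac{2m}3\le F(f_\varepsilon,1)\le F(f_\varepsilon,1+\varepsilon\eta)+\varepsilon\max_S|\eta N| .$$

Thus $f_\varepsilon\sigma\to\sigma$ weakly as $\varepsilon\to0$, by lemma 8. The function $u'\mapsto\int k(u,u')\eta(u)\,d\sigma(u)$ is continuous by dominated convergence. Therefore

$$G(f_\varepsilon,\eta)\to G(1,\eta)=\frac{2m}3\int\eta\,d\sigma>0,$$

a contradiction. So $N$ is constant on $S$, i.e. the original norm is ellipsoidal. The converse is theorem 2. □

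Combining theorems 6 and 9 with lemma 1 and (2) gives a statement in which no location problem appears.

**COROLLARY 10**

For a smooth norm $N$, the maximal mean distance $M(N)$ is at least $4/\pi$ in $\mathbb R^2$ and at least $4/3$ in $\mathbb R^3$. In both cases equality holds iff $N$ is ellipsoidal. □

For $n\ge4$, placing the destinations in a three-dimensional subspace shows that $\rho(N)\ge2/3$ for every smooth norm, since restricting a linear function to a subspace does not increase its dual norm. We do not know whether $2/3$ may then be replaced by $c_n$.
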